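# Universality of the Doubly Nonnegative Cone: Projections, Faces and Newton's Method without Majorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The solver SDPNAL+ of Yang, Sun and Toh uses a majorization step in order never to project onto the doubly nonnegative (DNN) cone. We ask whether that projection, which involves no problem data, is any simpler than the projection onto an arbitrary linear slice of the positive semidefinite cone. We show that it is not. On a ball, the projection onto any strictly feasible rational slice is exactly the restriction of the DNN projection to an affine subspace, which can be computed in polynomial time. As a consequence, Newton's method without majorization can have order arbitrarily close to one, even with one equality constraint, strict feasibility and constraint nondegeneracy. We also determine the sign patterns for which the projection is strongly semismooth; for the $n\times n$ DNN cone this holds if and only if $n\le2$. Finally, every slice by a real subspace of dimension $d$ and codimension $m$ is linearly isomorphic to a face of a DNN cone of order $O(\sqrt{md})$. This order is optimal for all $d\ge3$ and $m\ge1$.

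## 1 Introduction

Write $\mathcal S^n$ for the real symmetric matrices of order $n$, with the trace inner product and the Frobenius norm. It contains the positive semidefinite cone $\mathcal S^n_+$, the cone $\mathcal S^n_{\ge0}$ of entrywise nonnegative matrices, and the DNN cone $\mathcal D^n:=\mathcal S^n_+\cap\mathcal S^n_{\ge0}$. For a subspace $\mathcal L\subseteq\mathcal S^n$, we call $\mathcal L_+:=\mathcal L\cap\mathcal S^n_+$ a *slice*. The symbols $\Pi_{\mathcal C}$, $\mathcal T_{\mathcal C}$ and $\mathcal C^*$ stand for the metric projection, tangent cone and dual cone of $\mathcal C$. The vector of ones is $e$, and the unit vectors are $e_i$. A linear map $\mathcal E$ is a *similarity* if $\mathcal E^*\mathcal E$ is a positive multiple of the identity.

Given a polyhedral cone $\mathcal P$, consider the problem
$$
({\rm P})\qquad \min\{\langle C,X\rangle \mid \mathcal AX=b,\ X\in\mathcal S^n_+\cap\mathcal P\}
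$$
and its dual
$$
({\rm D})\qquad \max\{\langle b,y\rangle \mid \mathcal A^*y+S+Z=C,\ S\in\mathcal S^n_+,\ Z\in\mathcal P^*\}.
$$
With penalty $\sigma>0$ and multiplier $\widetilde X$, the augmented Lagrangian method for (D) minimizes
$$
-\langle b,y\rangle+\frac\sigma2\|\mathcal A^*y+S+Z+\sigma^{-1}\widetilde X-C\|^2 .
$$
Eliminating both $S$ and $Z$ leaves the differentiable convex function
$$
\psi(y):=-\langle b,y\rangle+\frac1{2\sigma}\big\|\Pi_{\mathcal S^n_+\cap\mathcal P}\big(\widetilde X+\sigma(\mathcal A^*y-C)\big)\big\|^2. \tag{1}
$$

For $\mathcal P=\mathcal S^n$, Zhao, Sun and Toh [17] minimize $\psi$ by a semismooth Newton-CG (SNCG) method. They rely on the spectral formula for $\Pi_{\mathcal S^n_+}$ and on its strong semismoothness [14]. For $\mathcal P=\mathcal S^n_{\ge0}$, Yang, Sun and Toh [16] do not work with (1). They eliminate $Z$, majorize the result, and apply SNCG to a sequence of functions involving only $\Pi_{\mathcal S^n_+}$. Under constraint nondegeneracy, each of these Newton runs has a prescribed order $1+\tau\le2$ [16, Theorem 2.3]. The price is an additional loop.

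One might hope to remove this loop by understanding $\Pi_{\mathcal D^n}$ as well as $\Pi_{\mathcal S^n_+}$ is understood, since $\mathcal D^n$ is a fixed cone that does not depend on $\mathcal A$. This suggests the following question.

> *Is the intersection of the semidefinite cone with the nonnegative orthant any simpler than its intersection with arbitrary linear equations?*

We have not found this question in the literature. Cui, Liang, Sun and Toh [8] study the degeneracy of the DNN projection problem and solve it by an augmented Lagrangian method. Being semialgebraic, all the projections above are semismooth of some positive order at each point [4]. The closest result to ours is due to Chen, Ma and Sun [6], who construct for each $p>0$ a special slice whose projection is not $p$-order semismooth. They do not treat $\mathcal D^n$, nor do they exhibit slow Newton sequences. On the geometric side, extreme rays of $\mathcal D^n$ are studied in [11, 12]. Universality theorems for faces are known for traveling salesman polytopes [2] and transportation polytopes [9].

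Section 2 shows that the DNN projection reproduces the projection onto every strictly feasible rational slice. Section 3 deals with Newton's method for (1) and with strong semismoothness. Section 4 realizes every slice as a face of a DNN cone and determines the order that is needed.

The answer to the question is therefore negative, both metrically and geometrically. In particular, for a slice as in Section 2 we obtain the exact formula
$$
\Pi_{\mathcal L_+}(H)=c^{-1}\mathcal E^*\,\Pi_{\mathcal D^N}\big(\|H\|G_0+\mathcal EH\big)\qquad\forall H\in\mathcal S^n,
$$
where $N$, $c$, $G_0$ and $\mathcal E$ are computable in polynomial time. A closed form for the DNN projection would thus be a closed form for the projection onto every such slice. These are worst-case statements, and they say nothing about the speed of either approach on typical instances.

## 2 A Reduction of Equality Constraints to Nonnegativity

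Let $\mathcal AX=(\langle A_k,X\rangle)_{k=1}^m$ and $\mathcal L=\ker\mathcal A$. The reduction requires the following condition.

**Assumption 1.** The matrices $A_k\in\mathcal S^n$ have integer entries, and a rational matrix $X^\circ\succ0$ in $\mathcal L$ is given.

Running times refer to the bit size of the given data. We identify projections through the system
$$
G=X-S-Z,\quad X\in\mathcal S^n_+\cap\mathcal P,\quad S\succeq0,\quad Z\in\mathcal P^*,\quad \langle X,S\rangle=\langle X,Z\rangle=0. \tag{2}
$$

**Lemma 2.1.** *Let $\mathcal P$ be a polyhedral cone. If (2) holds, then $X=\Pi_{\mathcal S^n_+\cap\mathcal P}(G)$. If $\mathcal P$ contains a matrix $X^\circ\succ0$, then (2) has a solution for every $G$, and*
$$
\|Z\|\le\big(1+\operatorname{tr}(X^\circ)\operatorname{tr}((X^\circ)^{-1})\big)\|G\|.
$$

*Proof.* The first claim follows from Moreau's decomposition. So does solvability, because $(\mathcal S^n_+\cap\mathcal P)^*=\mathcal S^n_++\mathcal P^*$ when $\mathcal P$ contains a positive definite matrix [13, Theorem 20.1]. The bound follows from $\|S+Z\|\le\|G\|$ and
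$$
\lambda_{\min}(X^\circ)\|S\|\le\langle S,X^\circ\rangle\le\langle S+Z,X^\circ\rangle\le\|G\|\operatorname{tr}(X^\circ).\qquad\square
$$

### 2.1 A Lifting for Six-Term Equations

Symmetry reduction [5, 10] turns a large invariant problem into a small one with more general constraints. We run this procedure backwards, using the real Pauli group.

For $\nu=2^l$, form all Kronecker products of $l$ factors chosen from
$$
I_2,\qquad \Delta:=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
$$
These $\nu^2$ products are orthogonal matrices, and they form an orthogonal basis of $\mathbb R^{\nu\times\nu}$. Each is symmetric or skew-symmetric, so the symmetric ones form an orthogonal basis $\mathcal G_\nu$ of $\mathcal S^\nu$. The products and their negatives form a group $\Gamma_\nu$ of order $2\nu^2$, and
$$
\sum_{g\in\Gamma_\nu}g=0,\qquad \sum_{g\in\Gamma_\nu}\langle g,M\rangle g=2\nu M\qquad\forall M\in\mathbb R^{\nu\times\nu}. \tag{3}
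$$
A *six-term equation* is an equation $\langle g_1+\dots+g_6,Y\rangle=0$ in which the $g_j$ are symmetric elements of $\Gamma_\nu$.

**Lemma 2.2.** *Let $\mathcal M\subseteq\mathcal S^\nu$ be given by six-term equations, and let a rational $Y^\circ\succ0$ in $\mathcal M$ be given. Put $N=(2\nu^2)^6$. One can compute in polynomial time a rational $\varepsilon>0$, rational matrices $G_1,X_1\in\mathcal S^N$ and a rational similarity $\mathcal R:\mathcal S^\nu\to\mathcal S^N$ such that $\mathcal R^*X_1=0$ and*
$$
\Pi_{\mathcal D^N}(G_1+\mathcal RH)=X_1+\mathcal R\,\Pi_{\mathcal M_+}(H)\qquad\text{whenever }\|H\|\le\varepsilon. \tag{4}
$$

*Proof.* Write the equations as $\langle C_k,Y\rangle=0$, where $C_k=g_{k1}+\dots+g_{k6}$. Index the rows and columns of matrices in $\mathcal S^N$ by the group $\Omega:=\Gamma_\nu^6$.

*The similarity.* For $M=(M_1,\dots,M_6)\in(\mathbb R^{\nu\times\nu})^6$ and $Y\in\mathcal S^\nu$, define
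$$
(UM)_a:=\sum_{j=1}^6\langle a_j,M_j\rangle\quad(a\in\Omega),\qquad L_YM:=(YM_1,\dots,YM_6).
$$
By (3), $U^*U=\kappa I$ with $\kappa=N/\nu$. Set $\mathcal RY:=UL_YU^*$, that is,
$$
(\mathcal RY)_{ab}=\sum_{j=1}^6\operatorname{tr}(a_j^TYb_j). \tag{5}
$$
Then $Y\succeq0$ implies $\mathcal RY\succeq0$, and $\langle\mathcal RY,\mathcal RY'\rangle=6\nu\kappa^2\langle Y,Y'\rangle$.

*The lifted constraint matrices.* If all components of $h\in\Omega$ are symmetric, then $h^2=1$. Hence $(T_hf)_a:=f_{ha}$ defines a symmetric permutation matrix, and
$$
T_hUM=U(h_1M_1,\dots,h_6M_6). \tag{6}
$$
The matrix $\Sigma:=T_{(-I,\dots,-I)}$ commutes with every $T_h$ and satisfies $\Sigma U=-U$. Put
$$
P_\pm:=\tfrac12(I\pm\Sigma),\qquad P:=\kappa^{-1}UU^*,\qquad Q:=P_--P.
$$
Then $P_+$, $P$ and $Q$ are orthogonal projectors with mutually orthogonal ranges.

Let $h_{k1},\dots,h_{k6}\in\Omega$ be the cyclic shifts of $(g_{k1},\dots,g_{k6})$, and define the symmetric matrix
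$$
B_k:=P_-\sum_{i=1}^6T_{h_{ki}}.
$$
In each component the six shifts sum to $C_k$, so (6) gives $B_kU=UL_{C_k}$. Thus $B_kP=\kappa^{-1}\mathcal RC_k$. This matrix is symmetric, so $B_k$ commutes with $P$, and hence with $Q$. Since $B_k=B_k(P+Q)$, we obtain
$$
B_k=\kappa^{-1}\mathcal RC_k+QB_kQ. \tag{7}
$$

*The zero pattern.* Let $E$ consist of the pairs $(a,b)$ with $b=\pm h_{ki}a$ for some $k$ and $i$. The set $E$ is symmetric and invariant under $b\mapsto-b$, and it contains the support of every $B_k$. For such a pair, (5) gives
$$
(\mathcal RY)_{ab}=\pm\langle C_k,Y\rangle=0\qquad\forall Y\in\mathcal M. \tag{8}
$$
Since $(\mathcal RY^\circ)_{a,\pm a}=\pm6\operatorname{tr}Y^\circ\ne0$, the pairs $(a,\pm a)$ are not in $E$.

Let $Z_1$ be the 0–1 matrix with support $E$, and let $F:=ee^T-Z_1$. Then $F=P_+FP_+$ and $\|F\|\le N$. Define
$$
X_1:=F+NP_+,\qquad G_1:=X_1-Q-Z_1.
$$
The matrix $X_1=P_+(F+NI)P_+$ is positive semidefinite. It vanishes on $E$, and its other entries are at least 1. Moreover $X_1U=0$, so $\mathcal R^*X_1=0$.

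*Verification.* Let $Y=\Pi_{\mathcal M_+}(H)$. By Lemma 2.1,
$$
H=Y-S-Z,\qquad S\succeq0,\qquad\langle Y,S\rangle=0,\qquad Z\in\mathcal M^\perp.
$$
Let $z$ be the least-norm solution of $\sum_kz_kC_k=Z$, and put $B:=\kappa\sum_kz_kB_k$. The map $Z\mapsto B$ is rational, linear and computable in polynomial time. From $\|Y\|\le\|H\|$ and the bound in Lemma 2.1, we can therefore compute $\varepsilon>0$ such that $\|H\|\le\varepsilon$ implies $\|\mathcal RY\|\le1$ and $\|B\|\le1$.

For such $H$, set
$$
\widehat X:=X_1+\mathcal RY,\qquad \widehat S:=\mathcal RS+Q(I-B)Q,\qquad \widehat Z:=Z_1+B.
$$
By (8), $\widehat X$ vanishes on $E$, and so $\widehat X\in\mathcal D^N$. The matrix $\widehat Z$ is nonnegative and supported on $E$, so $\langle\widehat X,\widehat Z\rangle=0$. Furthermore, $\widehat S\succeq0$ and $\langle\widehat X,\widehat S\rangle=\langle\mathcal RY,\mathcal RS\rangle=0$. Finally, (7) gives $B=\mathcal RZ+QBQ$, whence
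$$
\widehat X-\widehat S-\widehat Z=G_1+\mathcal R(Y-S-Z)=G_1+\mathcal RH.
$$
Lemma 2.1 now yields (4). $\square$

### 2.2 A Reformulation That Preserves the Metric

General equations can be broken into short ones by binary expansion and auxiliary variables, as in [9]. The auxiliary variables change the norm, however, and with it the projection. The next lemma repairs this.

Call a list of linear forms in $x$ *admissible* if each member equals $\pm u$ or $\pm u\pm v$, where $u$ and $v$ are coordinates of $x$ or earlier members. We allow $u=v$.

**Lemma 2.3.** *Given integer linear forms $\ell_1,\dots,\ell_m$, one can compute in polynomial time an admissible list $w_1,\dots,w_r$ that contains them and satisfies $\sum_iw_i(x)^2=\gamma\|x\|^2$ for some integer $\gamma$.*

*Proof.* Doubling and adding give an admissible list of polynomial length that contains all the $\ell_k$. Its sum of squares is $x^TMx$, where $M$ is a symmetric integer matrix of polynomial bit size.

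Every positive integer $K$ can be written as $\sum_{t=0}^ld_t4^t$ with digits $d_t\in\{1,2,3,4\}$. Let $u$ be $x_i$ or $x_i\pm x_j$, and append $d_t$ copies of $2^tu$ for $t=0,\dots,l$. No digit is zero, so the list stays admissible. Its sum of squares increases by $Ku^2$.

For each $i<j$ with $M_{ij}\ne0$, do this with $K=|M_{ij}|$ and $u=x_i-\operatorname{sign}(M_{ij})x_j$. The sum of squares becomes diagonal. Then use $u=x_i$ to raise every diagonal coefficient to the largest one. $\square$

We can now prove the main result.

**Theorem 2.4.** *Under Assumption 1, one can compute in polynomial time an order $N$, rational matrices $G_0,X_0\in\mathcal S^N$ and a rational similarity $\mathcal E:\mathcal S^n\to\mathcal S^N$ such that $\mathcal E^*X_0=0$ and*
$$
\Pi_{\mathcal D^N}(\lambda G_0+\mathcal EH)=\lambda X_0+\mathcal E\,\Pi_{\mathcal L_+}(H)\qquad\forall H\in\mathcal S^n,\ \lambda\ge\|H\|. \tag{9}
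$$

*Proof.* By homogeneity it suffices to treat $\lambda=1$. We may assume that $n$ is a power of two. Indeed, if we pad the $A_k$ with zeros and $X^\circ$ with an identity block, the projection of $\operatorname{Diag}(H,0)$ onto the new slice is $\operatorname{Diag}(\Pi_{\mathcal L_+}(H),0)$.

Write $X=\sum_{g\in\mathcal G_n}x_gg$ and apply Lemma 2.3 to the integer forms $\ell_k(x)=\langle A_k,X\rangle$. Let $\mu$ be the least power of two with $\mu\ge\max\{n,r+1\}$. Choose distinct $h_1,\dots,h_r\in\mathcal G_\mu\setminus\{I\}$ and define
$$
\mathcal JX:=\operatorname{Diag}\Big(X\otimes I_{\mu/n},\ \sum_{i=1}^rw_i(x)h_i\Big),\qquad Y_0:=\operatorname{Diag}(0,I_\mu),\qquad \mathcal M:=\mathcal J(\mathcal L)+\mathbb RY_0.
$$
Since $\|\mathcal JX\|^2=\mu(1+\gamma)\|x\|^2$ and $\|X\|^2=n\|x\|^2$, the map $\mathcal J$ is a similarity. Also $\mathcal J^*Y_0=0$.

We claim that $\mathcal M\subseteq\mathcal S^{2\mu}$ is given by six-term equations. The coefficients of $h\in\mathcal G_\mu$ in the two diagonal blocks of $Y\in\mathcal S^{2\mu}$ are
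$$
\frac1{2\mu}\langle I_2\otimes h\pm\Delta\otimes h,\,Y\rangle.
$$
Membership in $\mathcal M$ is expressed by three kinds of equations.

1. The off-diagonal blocks vanish. That is, $\langle g+g,Y\rangle=0$ for every $g\in\mathcal G_{2\mu}$ whose first factor is off-diagonal.
2. The coefficients used by neither $\mathcal J$ nor $Y_0$ vanish, and so do those that carry the forms $\ell_k$.
3. The relations defining the admissible list hold. Each is a signed sum of at most three coefficients.

Each equation involves a sum of two, four or six symmetric elements of $\Gamma_{2\mu}$. Padding with $I+(-I)$ proves the claim.

Let $t:=\mu(1+\gamma)$, so that $\|\mathcal JX\|\le t\|X\|$. Then $\mathcal JX^\circ+(1+t\operatorname{tr}X^\circ)Y_0$ is a rational positive definite element of $\mathcal M$, and Lemma 2.2 applies. Moreover,
$$
\Pi_{\mathcal M_+}(tY_0+\mathcal JH)=tY_0+\mathcal J\,\Pi_{\mathcal L_+}(H)\qquad\text{for }\|H\|\le1. \tag{10}
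$$
Indeed, the right-hand side is the nearest point of the larger set $\mathbb RY_0+\mathcal J(\mathcal L_+)\supseteq\mathcal M_+$, and it is positive semidefinite by the choice of $t$.

Put $\beta:=t(\mu+1)/\varepsilon$, so that $\|tY_0+\mathcal JH\|\le\beta\varepsilon$. Scaling (4) by $\beta$ and using (10), we obtain (9) with
$$
\mathcal E:=\mathcal R\mathcal J,\qquad G_0:=\beta G_1+t\mathcal RY_0,\qquad X_0:=\beta X_1+t\mathcal RY_0,\qquad N=(8\mu^2)^6.
$$
The identity $\mathcal E^*X_0=0$ follows from $\mathcal R^*X_1=0$ and $\mathcal J^*Y_0=0$. $\square$

If $\mathcal E^*\mathcal E$ is $c$ times the identity, applying $c^{-1}\mathcal E^*$ to (9) gives the formula in the introduction.

**Remark 2.1.** The offset $X_0$ cannot be omitted, since no similarity maps $\mathcal S^2_+$ into $\mathcal S^N_{\ge0}$. Suppose one did, and let $u^\perp$ be $u$ rotated by a right angle. The images of $uu^T$ and $u^\perp(u^\perp)^T$ would have disjoint supports. Each entry of the image of $uu^T$ would then be a quadratic form $q$ with $q(u)q(u^\perp)\equiv0$, which forces $q=0$.

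## 3 A Semismooth Newton Method without Majorization

### 3.1 The Order of Convergence

We now test whether [16, Theorem 2.3] survives when $\mathcal S^N_+$ is replaced by $\mathcal D^N$. Suppose that $m=1$ and that $\psi$ is twice differentiable. Algorithm SNCG of [16], applied to $\psi$ with its Hessian, computes a direction $d$ with
$$
|(\psi''(y)+\epsilon)d+\psi'(y)|\le|\psi'(y)|^{1+\tau},\qquad 0\le\epsilon\le|\psi'(y)|, \tag{11}
$$
where $\tau\in(0,1]$. It then performs an Armijo search with a constant less than $1/2$.

We first construct a suitable slice, representing a rational power by $2\times2$ blocks in the manner of [1]. Fix an integer $k\ge2$ and put $p=1/k$. For $\xi=(r,s,x,z_0,\dots,z_{k+1})$, let $M(\xi)$ be block diagonal with blocks
$$
r,\qquad\begin{pmatrix}z_0&x\\x&z_0\end{pmatrix},\qquad\begin{pmatrix}s&z_0\\z_0&z_k\end{pmatrix},\qquad\begin{pmatrix}z_{j-1}&z_j\\z_j&z_{j+1}\end{pmatrix}\quad(j=1,\dots,k).
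$$
The range $\mathcal L$ of $M$ satisfies Assumption 1: take $r=1$, $s=2$, $x=0$ and $z_j=j!$. Let $H_0,H_1\in\mathcal L$ be determined by
$$
\langle H_0,M(\xi)\rangle=r+s-z_{k+1},\qquad \langle H_1,M(\xi)\rangle=r+x,
$$
and set $f(y):=\frac12\|\Pi_{\mathcal L_+}(H_0+yH_1)\|^2-y$.

**Lemma 3.1.** *As $y\to0$, we have $f(y)=1+\frac47y^2-|y/7|^{2+p}+o(|y|^{2+p})$.*

*Proof.* For certain weights $\omega_j>0$,
$$
\|M(\xi)\|^2=r^2+s^2+2x^2+5z_0^2+\sum_{j\ge1}\omega_jz_j^2.
$$
Also
$$
f(y)=\max_{M(\xi)\succeq0}\Big\{(1+y)r+s+yx-z_{k+1}-\tfrac12\|M(\xi)\|^2\Big\}-y.
$$
The maximizer corresponds to the projection, so it is continuous in $y$. At $y=0$ it has $r=s=1$ and all other coordinates zero.

The feasible point $r=1+y$, $s=1$, $x=y/7$, $z_j=|x|^{1+jp}$ gives
$$
f(y)\ge1+\tfrac47y^2-|y/7|^{2+p}-O(|y|^{2+2p}). \tag{12}
$$

For the upper bound, we claim that every feasible point with $s>0$ satisfies
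$$
z_0\ge|x|,\qquad z_{k+1}\ge z_0^{2+p}s^{-1-p}.
$$
Only the second inequality with $z_0>0$ needs proof. In that case $z_k\ge z_0^2/s>0$, and the last $k$ blocks force every $z_j$ to be positive. They also make the ratios $z_{j+1}/z_j$ nondecreasing. Hence $z_{k+1}\ge z_k(z_k/z_0)^p$, which gives the claim.

At the maximizer we therefore have, for small $y$,
$$
f(y)\le1+\tfrac47y^2-\tfrac72(x-y/7)^2-|x|^{2+p}s^{-1-p}. \tag{13}
$$
Comparing (12) and (13) shows that $x=y/7+o(y)$. Since $s\to1$, the lemma follows. $\square$

**Theorem 3.2.** *For every integer $k\ge2$ there are a problem (P), with $m=1$, $\mathcal P=\mathcal S^N_{\ge0}$ and $N$ polynomial in $k$, and a multiplier $\widetilde X\in\mathcal D^N$ such that the following hold for $\sigma=1$.*

*(a) Both (P) and (D) are strictly feasible.*

*(b) The function $\psi$ has the unique minimizer $0$, is $C^2$ near $0$, and satisfies $\psi''(0)>0$. At $\widehat X:=\Pi_{\mathcal D^N}(\widetilde X-C)$, the nondegeneracy condition $\mathcal A\operatorname{lin}(\mathcal T_{\mathcal D^N}(\widehat X))=\mathbb R$ holds, where $\operatorname{lin}$ denotes the lineality space.*

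*(c) From every sufficiently small $y^0\ne0$, Newton's method for $\psi$ converges to $0$ with*
$$
0<\lim_{j\to\infty}\frac{|y^{j+1}|}{|y^j|^{1+1/k}}<\infty.
$$
*The same is true of SNCG for every $\tau\in(1/k,1]$.*

*Proof.* Apply Theorem 2.4 to the slice above, and let $\mathcal E^*\mathcal E$ be $c$ times the identity. Fix $\lambda\ge\|H_0\|+\|H_1\|+1$ and set
$$
\mathcal AX:=\langle\mathcal EH_1,X\rangle,\quad b:=c,\quad C:=t(I+ee^T),\quad \widetilde X:=C+\lambda G_0+\mathcal EH_0,
$$
where $t>0$ is so large that $\widetilde X\in\mathcal D^N$. By (9), for $|y|\le1$,
$$
\psi'(y)=\big\langle\mathcal EH_1,\ \lambda X_0+\mathcal E\,\Pi_{\mathcal L_+}(H_0+yH_1)\big\rangle-c=cf'(y).
$$

(a) Since $\mathcal A\widehat X=c>0$, a positive multiple of $\widehat X+\delta(I+ee^T)$ is strictly feasible for (P) when $\delta>0$ is small. The point $(y,S,Z)=(0,tI,tee^T)$ is strictly feasible for (D).

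(b) The function $f$ is semialgebraic. On each side of $0$ it is therefore a convergent Puiseux series, which may be differentiated term by term. With $\alpha:=(2+p)7^{-2-p}$, Lemma 3.1 gives
$$
f'(y)=\tfrac87y-\alpha y|y|^p+o(|y|^{1+p}),\qquad f''(y)=\tfrac87-\alpha(1+p)|y|^p+o(|y|^p). \tag{14}
$$
Together with convexity, this proves the claims about $\psi$.

Let $W$ be the matrix $M(\xi)$ with $r=1$ and all other coordinates zero. Then $\Pi_{\mathcal L_+}(H_0\pm W)=\Pi_{\mathcal L_+}(H_0)\pm W$, so (9) gives $\widehat X\pm\mathcal EW\in\mathcal D^N$. Thus $\mathcal EW\in\operatorname{lin}(\mathcal T_{\mathcal D^N}(\widehat X))$, and $\mathcal A\mathcal EW=c\ne0$.

(c) By (14),
$$
y-\frac{\psi'(y)}{\psi''(y)}=-\tfrac78\alpha p\,y|y|^p\,(1+o(1)),
$$
which proves the claim for Newton's method. A direction satisfying (11) differs from the Newton direction by $O(|y|^{1+\tau})=o(|y|^{1+p})$. Moreover $\psi(y+d)-\psi(y)=(\frac12+o(1))\psi'(y)d$, so the unit step is accepted near $0$. $\square$

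### 3.2 Strong Semismoothness under Partial Nonnegative Constraints

A locally Lipschitz, directionally differentiable map $\Pi$ is *$p$-order semismooth* at $G$ if
$$
\Pi(G+H)-\Pi(G)-VH=O(\|H\|^{1+p})\qquad\text{as }H\to0,
$$
uniformly over $V$ in the Clarke Jacobian $\partial\Pi(G+H)$. It is *strongly semismooth* if this holds at every $G$ with $p=1$.

The matrices in Theorem 3.2 are large, but strong semismoothness is already lost at order three. We treat all cones of the type used for frequency assignment in [16]. Given sets $U\subseteq E$ of unordered pairs of distinct indices, let
$$
\mathcal P=\{X\in\mathcal S^n\mid X_{ij}=0\ \ \forall ij\in U,\quad X_{ij}\ge0\ \ \forall ij\in E\setminus U\}.
$$
The *pattern graph* has vertices $1,\dots,n$, and its edges are the pairs not in $U$.

**Theorem 3.3.** *The map $\Pi:=\Pi_{\mathcal S^n_+\cap\mathcal P}$ is strongly semismooth if and only if no component of the pattern graph with three or more vertices contains both ends of a pair in $E$. Otherwise there is a point at which $\Pi$ is not $p$-order semismooth for any $p>1/2$. In particular, $\Pi_{\mathcal D^n}$ is strongly semismooth if and only if $n\le2$.*

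*Proof.* If the condition holds, the cone is a product of semidefinite cones and copies of $\mathcal D^2$. For $G\in\mathcal S^2$, let $G^+$ be obtained by replacing $G_{12}$ with $\max\{G_{12},0\}$. Then
$$
\Pi_{\mathcal D^2}(G)=\Pi_{\mathcal S^2_+}(G^+).
$$
For $G_{12}<0$ this follows from (2) with $Z=G^+-G$. For $G_{12}\ge0$ it holds because $\Pi_{\mathcal S^2_+}(G)=\alpha G+\beta I$ with $\alpha\ge0$. Now $\Pi_{\mathcal S^n_+}$ is strongly semismooth [14], and this property is preserved by composition with piecewise linear maps. Hence $\Pi$ is strongly semismooth.

Suppose the condition fails in some component. If that component is not complete, it contains an induced path on three vertices. If it is complete, take a pair in $E$ and any third vertex. In both cases we may relabel so that $12,23\notin U$ and $13\in E$.

For $0\le\theta<1$, put
$$
u_1=\theta^2e_1+e_2,\qquad u_2=e_2+\theta e_3,\qquad v=e_1-\theta^2e_2+\theta e_3,
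$$
$$
X(\theta)=\theta^2(u_1u_1^T+u_2u_2^T),\qquad S=vv^T,\qquad Z=(1-\theta)(e_1e_3^T+e_3e_1^T),
$$
$$
G(\theta)=X(\theta)-S-Z,\qquad W=u_1u_1^T-u_2u_2^T.
$$
Direct calculation gives
$$
\|G(\theta)-G(0)\|=O(\theta^2),\qquad \|W\|=O(\theta),\qquad \langle W,G(0)\rangle=-\theta^4.
$$
Both $u_iu_i^T$ lie in $\mathcal S^n_+\cap\mathcal P$ and are orthogonal to $S$ and $Z$. Also $Z\in\mathcal P^*$. By Lemma 2.1, $\Pi(G(0))=0$ and
$$
\Pi(G(\theta)+sW)=X(\theta)+sW\qquad\text{for }|s|\le\theta^2.
$$

Let $\theta>0$. By the mean value theorem and the upper semicontinuity of the Clarke Jacobian [7, Section 2.6], some $V\in\partial\Pi(G(\theta))$ satisfies $VW=W$. The operator $V$ is self-adjoint, because $\Pi$ is the gradient of $\frac12\|\Pi(\cdot)\|^2$. Hence
$$
\big\langle W,\ \Pi(G(\theta))-\Pi(G(0))-V(G(\theta)-G(0))\big\rangle=\langle W,S+Z+G(0)\rangle=-\theta^4.
$$
The remainder therefore has norm at least a positive multiple of $\theta^3$. This is not $O(\theta^{2+2p})$ for any $p>1/2$. $\square$

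**Remark 3.1.** Chen, Ma and Sun [6, Question 1] ask which slices have strongly semismooth projections, and whether all homogeneous cones do. The case $U=E$ of Theorem 3.3 settles the first part for slices given by zero patterns. It also answers the second part negatively, since $\{X\in\mathcal S^3_+\mid X_{13}=0\}$ is homogeneous [15].

## 4 Faces of the Doubly Nonnegative Cone

In this section the data are arbitrary real numbers, and strict feasibility is not required. The faces of an intersection of two convex sets are the intersections of their faces. Thus the faces of $\mathcal D^N$ are the sets
$$
\mathcal F(V,E):=\{X\in\mathcal D^N\mid \operatorname{range}X\subseteq V,\ \ X_{ab}=0\ \ \forall(a,b)\in E\},
$$
where $V\subseteq\mathbb R^N$ is a subspace and $E$ is a symmetric set of index pairs.

### 4.1 An Embedding of Order $\sqrt{md}$

A *block equation* for a matrix $Y$ is an equation $P^TYQ=0$. Its *cost* is the total number of columns of $P$ and $Q$.

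The condition that $T\in\mathbb R^{p\times p}$ is a multiple of the identity can be expressed at cost at most $5p$. To see this, require $T$ to leave invariant $\mathbb Re_1$ and the eigenspaces of the two index reflections $i\mapsto-i$ and $i\mapsto1-i$ modulo $p$. Each of these at most five requirements is a block equation of cost $p$. Together they imply that $T$ commutes with the cyclic shift and has $e_1$ as an eigenvector, so $T$ is scalar.

The next lemma turns block equations into zero entries, while making all remaining sign constraints redundant.

**Lemma 4.1.** *Let $\mathcal M\subseteq\mathcal S^r$ be defined by block equations $P_k^TYQ_k=0$, $k=1,\dots,s$, of total cost $M$. Let $w\in\mathbb R^r$ satisfy $w^TYw>0$ on $\mathcal M_+\setminus\{0\}$. Then, for $N=2M+6r+2s+7$, there is an injective linear map $\Psi:\mathcal M\to\mathcal S^N$ such that $\Psi(\mathcal M_+)$ is a face of $\mathcal D^N$ and $e^T\Psi(Y)e=w^TYw$.*

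*Proof.* Let $J=\{0,1,\dots,s+2\}$, and write $\chi_T\in\mathbb R^J$ for the indicator vector of $T\subseteq J$. Put
$$
T_0=J\setminus\{0\},\qquad T_k=\{0,k\}\quad(1\le k\le s+2),\qquad \overline T_k=J\setminus T_k\quad(1\le k\le s).
$$
The only disjoint pairs among these sets are $T_k,\overline T_k$. Also $T_0\cap T_{s+1}\cap T_{s+2}=\emptyset$.

For $\epsilon>0$, let $R$ be the matrix with the following $N$ rows in $\mathbb R^r\times\mathbb R^J$:

1. $(0,e_j)$ for $j\in J$;
2. $(-w,\chi_J)$, and $(w,\chi_J+e_j)$ for $j\in J$;
3. $(\pm\epsilon e_i,\chi_T)$ for $1\le i\le r$ and $T\in\{T_0,T_{s+1},T_{s+2}\}$;
4. $(\pm\epsilon u,\chi_{T_k})$ for each column $u$ of $P_k$, and $(\pm\epsilon v,\chi_{\overline T_k})$ for each column $v$ of $Q_k$, where $1\le k\le s$.

The matrix $R$ has full column rank. Let $V$ be its range. Let $E$ consist of the pairs of rows whose second components have disjoint supports, together with the pairs formed by $(-w,\chi_J)$ and $(w,\chi_J+e_j)$.

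The positive semidefinite matrices with range in $V$ are
$$
R\begin{pmatrix}Y&B\\B^T&D\end{pmatrix}R^T\qquad\text{with}\qquad\begin{pmatrix}Y&B\\B^T&D\end{pmatrix}\succeq0.
$$
Suppose such a matrix vanishes on $E$. The pairs of type 1 show that $D$ is diagonal. The pairs of types 1 and 3 then give $B=0$. The pairs of type 4 give $Y\in\mathcal M$. The pairs of type 2 give $\operatorname{tr}D+D_{jj}=w^TYw$ for all $j$. Hence the matrix equals
$$
\Psi(Y):=R\operatorname{Diag}\Big(Y,\ \frac{w^TYw}{s+4}I\Big)R^T\qquad\text{for some }Y\in\mathcal M_+.
$$

Conversely, each such $\Psi(Y)$ is positive semidefinite and vanishes on $E$. To check its other entries, normalize $w^TYw=1$, which confines $Y$ to a compact set. An entry outside $E$ that involves a row of type 3 or 4 is at least $1/(s+4)-O(\epsilon)$, uniformly in $Y$. In each remaining entry outside $E$, the first components of the two rows are equal or one of them is zero, so the entry is nonnegative. Thus $\Psi(\mathcal M_+)=\mathcal F(V,E)$ for small $\epsilon$.

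Finally, the first components of the rows sum to $(s+2)w$. Hence $e^T\Psi(Y)e$ is a fixed positive multiple of $w^TYw$, and it remains to rescale $\Psi$. $\square$

**Theorem 4.2.** *There is an absolute constant $c_0$ with the following property. Let $\mathcal L\subseteq\mathcal S^n$ have dimension $d\ge1$ and codimension $m\ge1$. Let $H\in\mathcal S^n$ satisfy $\langle H,X\rangle>0$ on $\mathcal L_+\setminus\{0\}$, for example $H=I$. Then, for some $N\le c_0\sqrt{md}$, there is an injective linear map $\Phi:\mathcal L\to\mathcal S^N$ such that $\Phi(\mathcal L_+)$ is a face of $\mathcal D^N$ and $e^T\Phi(X)e=\langle H,X\rangle$.*

*Proof.* Put $q=\min\{m,d\}$, $h=\lceil\sqrt q\,\rceil\le n$ and $p=\lceil n/h\rceil$. Since $md\ge qn^2/4$,
$$
\max\{hn,\,qp\}\le2n\sqrt q\le4\sqrt{md}. \tag{15}
$$
We introduce auxiliary unknowns $\tau$, $t$, $R$ and $W$. Each equation below sets to zero a sum of terms $P^TTQ$, where $T$ is $X$ or an auxiliary unknown, and no unknown occurs twice. Its cost is the number of its rows plus the number of its columns.

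Write $H=\sum_{i=1}^n\lambda_iv_iv_i^T$. For $\tau\in\mathbb R$ and $t\in\mathbb R^{n\times1}$, require
$$
t_i=\lambda_iv_i^TXv_i\quad(i=1,\dots,n),\qquad \tau=e^Tt.
$$
Next, define $J_i\in\mathbb R^{n\times p}$ by $[J_1,\dots,J_h]=[I_n,0]$. For $R=[R_1,\dots,R_h]\in\mathbb R^{p\times hn}$, require
$$
R_i=J_i^TX\quad(i=1,\dots,h).
$$
The solution $R(X)$ is a rearrangement of the entries of $X$, padded with zeros. The cost so far is $O(hn)$.

*Case $q=m$.* Choose $B_j\in\mathbb R^{p\times hn}$ such that $\mathcal L$ is defined by $\langle B_j,R(X)\rangle=0$ for $j=1,\dots,m$. For $W\in\mathbb R^{mp\times1}$, require
$$
W_{(j,a)}=e_a^TRB_j^Te_a\quad(j\le m,\ a\le p),\qquad \sum_{a=1}^pW_{(j,a)}=0\quad(j\le m).
$$
This costs $O(mp)$.

*Case $q=d$.* Choose a basis $X_1,\dots,X_d$ of $\mathcal L$. For $W=[W_1,\dots,W_d]\in\mathbb R^{p\times dp}$, require each $W_j$ to be scalar, and require
$$
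R=W\,[R(X_1)^T,\dots,R(X_d)^T]^T.
$$
This costs $O(dp+hn)$. It says that $W_j=x_jI$ and $X=\sum_jx_jX_j$.

In both cases the system is solvable exactly when $X\in\mathcal L$. The auxiliary unknowns are then uniquely determined linear functions of $X$, and $\tau=\langle H,X\rangle$. By compactness there is $\delta>0$ such that $\delta\max\{\|t\|,\|R\|,\|W\|\}\le\tau$ on $\mathcal L_+$. Set
$$
Y:=\operatorname{Diag}(X,\tau,[t],[R],[W]),\qquad\text{where}\quad[T]:=\begin{pmatrix}\tau I&\delta T\\\delta T^T&\tau I\end{pmatrix}.
$$
As $X$ ranges over $\mathcal L$, these matrices form a subspace $\mathcal M\subseteq\mathcal S^r$ with $r=O(hn+qp)$. Moreover, $Y\succeq0$ if and only if $X\succeq0$.

It remains to describe $\mathcal M$ by block equations. The five-block diagonal structure and the six scalar sub-blocks cost $O(r)$. The six scalars are tied to $\tau$ by equations $(e_a+e_b)^TY(e_a-e_b)=0$. Different unknowns lie in different diagonal blocks. Hence each equation of our system becomes a single block equation of the same cost, obtained by stacking its left factors and its suitably rescaled right factors.

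The total cost is $O(hn+qp)$. Apply Lemma 4.1 with $w$ the unit vector of the block $\tau$, and use (15). $\square$

**Corollary 4.3.** *Every nonempty compact set $\{X\succeq0\mid\mathcal AX=b\}$ is affinely isomorphic to the optimal set of a problem*
$$
\min\{\langle C,X\rangle\mid e^TXe=1,\ X\in\mathcal D^N\}.
$$

*Proof.* Let $\mathcal L=\{\operatorname{Diag}(X,s)\mid\mathcal AX=sb\}$. By compactness, $s>0$ on $\mathcal L_+\setminus\{0\}$. Apply Theorem 4.2 with this functional, and let $\mathcal F(V,E)$ be the resulting face. Take $C$ to be the projector onto $V^\perp$ plus the 0–1 matrix with support $E$. Then $\langle C,\cdot\rangle$ is nonnegative on $\mathcal D^N$ and vanishes there exactly on $\mathcal F(V,E)$. $\square$

### 4.2 A Matching Lower Bound

To count parameters, we need many distinct cones. For $d\ge3$, a diagonal matrix $D$ and $A=(A_3,\dots,A_d)\in(\mathcal S^n)^{d-2}$, put
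$$
A(x)=x_1I+x_2D+\sum_{i=3}^dx_iA_i,\qquad f_A(x)=\det A(x),\qquad K_A=\{x\in\mathbb R^d\mid A(x)\succeq0\}.
$$

**Lemma 4.4.** *Let $3\le d\le n(n+1)/2$. There are a diagonal matrix $D$ and an open ball $\mathcal O\subset(\mathcal S^n)^{d-2}$ on which $I,D,A_3,\dots,A_d$ are linearly independent and $A\mapsto K_A$ is injective.*

*Proof.* For $B\in\mathcal S^n$, let $B_{[i]}$ be its leading principal submatrix of order $i$. Consider the classical Gelfand–Tsetlin map
$$
\pi(B):=\big(\det(xI+B_{[i]})\big)_{i=1}^n.
$$
It is finite-to-one on the nonempty open set where every $B_{[i]}$ has simple eigenvalues. Indeed, suppose $B_{[i]}$ has orthonormal eigenvectors $q_j$ with eigenvalues $\mu_j$, and the last column of $B_{[i+1]}$ is $(v;\alpha)$. Then
$$
\frac{\det(xI+B_{[i+1]})}{\det(xI+B_{[i]})}=x+\alpha-\sum_j\frac{(q_j^Tv)^2}{x+\mu_j},
$$
which leaves finitely many choices for $(v;\alpha)$. By the constant rank theorem, the differential of $\pi$ is injective somewhere.

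Let $D=\operatorname{Diag}(\lambda,\lambda^2,\dots,\lambda^n)$. Divide the coefficient of $x_2^j$ in $\det(x_1I+x_2D+B)$ by the product of the last $j$ diagonal entries of $D$. As $\lambda\to\infty$, the result tends to $\det(x_1I+B_{[n-j]})$, as a polynomial in $x_1$ and $B$. So for a large fixed $\lambda>1$, the map $B\mapsto\det(x_1I+x_2D+B)$ also has injective differential somewhere. Applying this to each $A_i$ shows that $A\mapsto f_A$ has injective differential on a nonempty Zariski open set.

Next take $A_3=ee^T$ and put $\ell_i=x_1+\lambda^ix_2$. Then
$$
f_A(x_1,x_2,x_3,0,\dots,0)=\prod_i\ell_i+x_3\sum_i\prod_{j\ne i}\ell_j.
$$
This polynomial has degree one in $x_3$ and coprime coefficients. It is therefore irreducible over $\mathbb C$, and so is $f_A$. The reducible forms of a given degree form a Zariski closed set. Hence irreducibility of $f_A$ holds on a nonempty Zariski open set, as does linear independence.

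Choose a ball $\mathcal O$ in the intersection of these three open sets, so small that $A\mapsto f_A$ is injective on it. Suppose $K_A=K_{A'}$ with $A,A'\in\mathcal O$. For each real $(x_2,\dots,x_d)$, the least $x_1$ with $x\in K_A$ is a common root of $f_A$ and $f_{A'}$. Their resultant in $x_1$ thus vanishes identically, so they have a common factor. Both are irreducible and monic in $x_1$. Hence $f_A=f_{A'}$ and $A=A'$. $\square$

**Theorem 4.5.** *Let $d\ge3$, $m\ge1$ and $d+m=n(n+1)/2$. There is a $d$-dimensional subspace $\mathcal L\subset\mathcal S^n$, containing $I$, such that $\mathcal L_+$ is not linearly isomorphic to a face of $\mathcal D^N$ for any $N<\frac14\sqrt{md}$.*

*Proof.* For $A\in\mathcal O$, the cone $K_A$ is $d$-dimensional and is isomorphic to the slice by $\operatorname{span}\{I,D,A_3,\dots,A_d\}$. Consider the least order of a DNN cone with a face isomorphic to $K_A$. Let $N$ be the maximum of these orders over $\mathcal O$, which is finite by Theorem 4.2. Smaller DNN cones are faces of $\mathcal D^N$, so every $K_A$ is isomorphic to a face of $\mathcal D^N$. We must show that $N\ge\frac14\sqrt{md}$.

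Let $\Theta$ be the set of triples $(V,E,T)$ in which $T$ is a linear bijection from $\mathbb R^d$ onto $\operatorname{span}\mathcal F(V,E)$. Representing $V$ by its orthogonal projector makes $\Theta$ semialgebraic. There are finitely many sets $E$, and each Grassmannian of $\mathbb R^N$ has dimension at most $N^2/4$. Therefore
$$
\dim\Theta\le N^2/4+d^2.
$$

By Lemma 4.4, the relation $T(K_A)=\mathcal F(V,E)$ defines a semialgebraic map from a subset of $\Theta$ onto $\mathcal O$. Such maps do not increase dimension [3, Section 2.8]. Since $\dim\mathcal O=(d-2)(d+m)$, we obtain
$$
N^2/4\ge md-2d-2m.
$$
If $m\ge12$, the right-hand side is at least $md/6$, because $d\ge3$. If $m\le11$, comparing dimensions gives $N^2\ge d\ge md/11$. In both cases $N\ge\frac14\sqrt{md}$. $\square$
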